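# Round Complexity of Federated Average-Reward Reinforcement Learning with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning divides the cost of sampling among $M$ agents, who pay for it in communication rounds. We prove a lower bound on this cost that restricts neither the update rule nor the sampling pattern. Consider average-reward MDPs with $S$ states, $A$ actions and bias span at most $H$. Agents may query a generative model adaptively, compute without limit, and send arbitrary messages of $B\cdot SA$ bits per round. If $H/\varepsilon$ exceeds a fixed power of $Z=\max\{M,R,B\}$, then every $R$-round protocol that finds an $\varepsilon$-optimal value or policy needs

$$\frac{SAH}{R\,\varepsilon\,Z^{\eta}}$$

samples per agent, for any fixed $\eta>0$ and large $Z$. A protocol with synchronous sampling and at least polylogarithmically many rounds needs only $\widetilde O\big(SA(1+\frac{H}{M\varepsilon^2}+\frac{H}{R\varepsilon})\big)$ samples per agent, so the bound is tight up to $Z^\eta$ and logarithms. In this long-horizon regime, linear speedup at the minimax rate takes about $M\varepsilon$ rounds, however the agents collect their data.

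## 1 Introduction

Average-reward reinforcement learning (RL) models tasks that run indefinitely and are judged by their reward per step. For a single learner with a generative model, its statistical cost is understood. In a weakly communicating Markov decision process (MDP) whose optimal bias has span at most $H$, learning an $\varepsilon$-optimal policy takes $\widetilde\Theta(SAH/\varepsilon^2)$ samples (Wang et al., 2022; Zurek and Chen, 2025).

Jiao et al. (2026) studied how $M$ agents can share this cost. Their federated Q-learning algorithm has a linear speedup in $M$ and exchanges Q-tables $\widetilde O(H/\varepsilon)$ times. It samples synchronously, meaning that each agent queries every state-action pair equally often. Their work leaves open how much interaction the problem itself requires.

Sampling matters for this question. An agent with a simulator can spend its whole budget on the states that currently look important. Agents can also divide the state space, so that each learns its own part as accurately as a centralized learner would. Both strategies might replace communication by local work, and a lower bound for synchronous sampling rules out neither.

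In this work, we show that neither strategy, nor any other, saves a significant number of rounds when the horizon is long.

### 1.1 Our contribution

- **A lower bound under arbitrary sampling.** Theorem 1, our main result, shows that the number of rounds times the per-agent sample budget must be nearly $SAH/\varepsilon$. It applies to adaptive queries, and hence to trajectories generated by any exploration rule. It covers both value estimation and policy learning.

- **A matching protocol.** Theorem 2 attains this trade-off with synchronous sampling, messages of $\widetilde O(SA)$ bits, and no knowledge of $H$.

- **The price of linear speedup.** Consequently, the minimax rate $\widetilde O(SAH/(M\varepsilon^2))$ per agent costs about $M\varepsilon$ rounds when $M$ is at most a small power of $H/\varepsilon$. In particular, polylogarithmically many rounds cannot suffice for all $M$.

| Result | Samples per agent | Rounds | Sampling | Target |
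|---|---|---|---|---|
| Jiao et al. (2026) | $\widetilde O\big(\frac{SAH^3}{M\varepsilon^3}\big)$ | $\widetilde O(H/\varepsilon)$ | synchronous | value |
| Jiao et al. (2026) | $\widetilde O\big(\frac{SAH^5}{M\varepsilon^5}\big)$ | $\widetilde O(H/\varepsilon)$ | synchronous | policy |
| Theorem 1 | at least $\frac{SAH}{R\varepsilon Z^\eta}$ | $R$ | arbitrary | either |
| Theorem 2 | $\widetilde O\big(SA+\frac{SAH}{M\varepsilon^2}+\frac{SAH}{R\varepsilon}\big)$ | $R\ge\mathrm{polylog}$ | synchronous | both |

*Table 1: Federated average-reward RL. Theorem 1 assumes that $H/\varepsilon$ exceeds a fixed power of $Z$.*

### 1.2 Related work

**Average-reward MDPs.** Zurek and Chen (2025) reach the minimax rate without knowing $H$ by choosing the horizon from the data. Chen et al. (2026) reach it with $\widetilde O(SA)$ memory by repeatedly halving the error of an optimistic value function. Our protocol uses a form of each idea, and its analysis uses the absorbing-state argument of Agarwal et al. (2020).

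**Federated RL.** Linear speedup for discounted Q-learning was shown by Khodadadian et al. (2022) and Woo et al. (2023). The closest lower bound is due to Salgia and Chi (2024). They prove that synchronous Q-learning with periodic averaging and standard step sizes needs $\widetilde\Omega(1/(1-\gamma))$ rounds for any speedup, where $\gamma$ is the discount factor. That result concerns a specific update rule. Shihab (2026) allows arbitrary local computation, but his bounds come from the placement of offline data in a network. Our agents all have access to the entire MDP.

**Sample reuse.** Jin et al. (2025) solve a discounted MDP of horizon $T$ from $n$ samples per pair and $\widetilde O(1+T/\sqrt n)$ exact matrix-vector products. We use their reduction to shorter horizons and their idea of reusing samples across subproblems, implemented here by random rounding as in Saks and Zhou (1999). A different inner solver gives $T/n$ in place of $T/\sqrt n$. Using one machine's data as a preconditioner is familiar from distributed optimization (Shamir et al., 2014).

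**Communication complexity.** Our instance is a form of pointer chasing (Nisan and Wigderson, 1993). Dagan and Feldman (2020) showed that interaction can be necessary for learning from identically distributed data. We change one agent's data at a time, as do Braverman et al. (2016). Lemma 3 is a finite-difference version of the Fisher information bounds of Barnes et al. (2020), and our ladder of nearby transition probabilities resembles the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_{\mathsf{sp}}=\max x-\min x$. Functions of vectors and inequalities between vectors are entrywise. Total variation distance is denoted by $\mathsf{TV}$, and $\widetilde O$ hides logarithmic factors.

## 2 Problem Formulation

### 2.1 Average-reward Markov decision process

An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and an unknown kernel $P$ with rows $P_{sa}$. We write $J^\pi(s)$ for the long-run average reward of a stationary policy $\pi$ started at $s$.

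We assume that the MDP is weakly communicating. The optimal average reward $J^\star$ is then constant, and the optimal bias $h^\star$ satisfies (Puterman, 1994)

$$J^\star+h^\star(s)=\max_a\,[\,r(s,a)+P_{sa}h^\star\,]. \tag{1}$$

Throughout, $H\ge\max\{1,\|h^\star\|_{\mathsf{sp}}\}$. *Value estimation* asks for $\hat J$ with $|\hat J-J^\star|\le\varepsilon$. *Policy learning* asks for a stationary policy $\hat\pi$ with $J^{\hat\pi}\ge J^\star-\varepsilon$.

### 2.2 Federated protocols

A *call* to the generative model at $(s,a)$ returns an independent sample from $P_{sa}$. An $(M,R,B,N)$-*protocol* has $M$ agents and a server, and runs for $R$ rounds. In each round:

1. Each agent makes calls, choosing each one from everything it has seen so far.
2. The agents simultaneously send $B\cdot SA$ bits each to the server.
3. The server replies.

Each agent makes at most $N$ calls in total, and the server produces the output. Shared randomness is allowed. Computation, memory and the length of the server's replies are unrestricted. Sending one Q-table corresponds to logarithmic $B$.

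## 3 Lower Bound under Adaptive Sampling

### 3.1 Main result

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $Z\ge C_\eta$, let $M,R,B\le Z$, let $\varepsilon\le 1/10$, and suppose that $H/\varepsilon\ge Z^{C_\eta}$. Set $A=2$. There is $S\le Z^{C_\eta}$ such that any $(M,R,B,N)$-protocol that solves value estimation, or policy learning, with probability at least $2/3$ on every weakly communicating MDP of this size with $\|h^\star\|_{\mathsf{sp}}\le H$ satisfies*

$$N\ \ge\ \frac{SAH}{R\,\varepsilon\,Z^{\eta}}.$$

The proof is in Appendix B. We discuss its consequences first.

**Rounds needed for linear speedup.** Suppose that $M\ge C_\eta$, $M^{C_\eta}\le H/\varepsilon$ and $B\le M$. Taking $Z=M$ shows that a protocol with $N\le\lambda SAH/(M\varepsilon^2)$, where $\lambda\ge1$, must have

$$R\ \ge\ \varepsilon M^{1-\eta}/\lambda. \tag{2}$$

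This holds even if every message carries $M$ bits per state-action pair. At constant accuracy and for a suitable $M$, the minimax rate therefore requires $H^{\Omega(1)}$ rounds.

**Other ways of collecting data.** Each step of a trajectory can be simulated by one call. Theorem 1 thus also covers asynchronous Q-learning, policy gradient methods and online exploration.

**Scope.** Some condition relating the horizon to the communication budget is needed, since agents with enough bandwidth can upload all their data. Our proof gives $C_\eta$ a very large value. We do not determine the round complexity when $M$ is comparable to $H/\varepsilon$.

### 3.2 Overview of the proof

The hard MDP hides a chain of $O(R)$ *links* leading to a rewarding state. Each link is a transition of probability about $1/K$, where $K\approx H/(R\varepsilon)$, placed at a uniformly random location. An agent with $N\ll K\cdot SA$ is unlikely to observe a given link, so it cannot follow the chain alone.

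The agents could still partition the locations and report every rare transition. To prevent this, we add more decoy transitions than the messages can describe. Each carries a *key*, and a transition is useful only if its key opens certain *filters*. A filter is open when several rare transitions at scattered locations are all present. These locations form an expander, so a single agent almost never sees them all.

The analysis reduces $M$ agents to one. The likelihood of a transcript is a product of one factor per agent, and so we may place a single agent in the full MDP and all others in an MDP with a truncated chain. We show that this agent discovers at most a constant number of further links.

## 4 A Matching Protocol

### 4.1 Algorithm

Each agent draws $n$ samples from every pair. Let $\bar P$ be the empirical kernel of all $Mn$ samples, and $\hat P$ that of agent 1 alone. The server obtains a product $\bar PV$ in one round, by broadcasting $V$ and averaging the replies.

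Let $\iota=\log(2SAMn/(\varepsilon\delta))$, $\varepsilon_0=\varepsilon/30$ and $i_0=\lceil C_1\iota\rceil$. Here $C_1$ is a large absolute constant, and $c_1$ below is a sufficiently small one. Let $\Delta$ be the largest power of two not exceeding $\varepsilon_0/(2Mn)$. Let $\xi$ be the largest power of two not exceeding $\min\{\Delta,0.95^{i_0}/64\}$.

**Algorithm 1.** For $T=2,4,8,\dots$ up to $Mn$:

1. Set $\tau=\min\{T,\max\{1,c_1n/\iota^2\}\}$, $\gamma=1-1/T$, $\beta=1-1/\tau$ and $V=0$.
2. Repeat the following $\lceil (T/\tau)\log(2T/\varepsilon_0)\rceil$ times.
   - Set $X=T\mathbf 1$. For $i=0,\dots,i_0-1$, with $D=0.95^iT$:
     - Using all agents, compute $\rho(s,a)=X(s)-r(s,a)-(\gamma-\beta)\bar P_{sa}V-\beta\bar P_{sa}X$.
     - Agent 1 returns the largest $\hat U\in(\xi\mathbb Z\cap[0,D])^S$ such that $\hat U(s)\le\max\{\rho(s,a),0\}+\beta\hat P_{sa}\hat U$ for all $(s,a)$.
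     - Replace $X$ by $X-\hat U^2/(2D)+D/32$, rounded up to $\xi\mathbb Z$.
   - Draw $\omega$ uniformly from $[0,1]$ and set $V=\Delta\lfloor X/\Delta+\omega\rfloor$, clipped to $[0,T]$.
3. If $\|V\|_{\mathsf{sp}}\le8\varepsilon_0T$, stop. Output $\hat J=\min_sV(s)/T$ and the policy $\hat\pi$ that is greedy for $r+\gamma\bar PV$.

The largest $\hat U$ exists because the feasible set contains $0$ and is closed under maxima.

### 4.2 Analysis: value estimation and policy learning

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that $Mn\ge C\iota H/\varepsilon^2$ for a large absolute constant $C$. With probability at least $1-\delta$, Algorithm 1 solves both value estimation and policy learning in*

$$O\Big(\iota^3+\frac{\iota^4H}{n\varepsilon}\Big)$$

*rounds. Every message, in either direction, has $O(\iota SA)$ bits.*

The proof is in Appendix C. With $n$ of order $1+\iota H/(M\varepsilon^2)$, the protocol uses $\widetilde O(1+M\varepsilon)$ rounds, which matches (2) up to $M^\eta$ and logarithms.

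## 5 Conclusion

Over long horizons, the per-agent cost of federated average-reward RL has two parts. The statistical part $SAH/\varepsilon^2$ is divided by the number of agents. The second part $SAH/\varepsilon$ is divided essentially only by the number of rounds, whatever the sampling strategy. Whether adaptive sampling helps when the number of agents approaches the horizon remains open.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
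- Chen, Z., Lu, C., and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Jiao, Y., Woo, J., Li, G., Joshi, G., and Chi, Y. (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642.
- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2025). Reusing samples in variance reduction. arXiv:2509.02526.
- Khodadadian, S., Sharma, P., Joshi, G., and Maguluri, S. T. (2022). Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*.
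- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*.
- Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Shihab, I. F. (2026). Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615.
- Wang, J., Wang, M., and Yang, L. F. (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.
- Woo, J., Joshi, G., and Chi, Y. (2023). The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. *ICML*.
- Zurek, M. and Chen, Y. (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238.

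## A Preliminaries

**Total variation.** For probability mass functions $\mathbb P,\mathbb Q$ and $a\in(0,1)$, the identity $\mathsf{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}(1-\mathbb Q/\mathbb P)_+$ gives

$$a\,\mathbb P\big(\mathbb Q<(1-a)\mathbb P\big)\ \le\ \mathsf{TV}(\mathbb P,\mathbb Q)\ \le\ a+\mathbb P\big(\mathbb Q<(1-a)\mathbb P\big). \tag{3}$$

**Resets.** The next lemma turns a reachability problem into an average-reward problem.

**Lemma 1.** *Let $T=H/(10\varepsilon)$. Suppose that a kernel $P'$ has an absorbing goal with reward $10\varepsilon$, and that all other rewards vanish. Let $P$ reset to a fixed state $s_0$ with probability $1/T$, and otherwise follow $P'$. Then $P$ is weakly communicating, $\|h^\star\|_{\mathsf{sp}}\le H$, and*

$$J^\pi=10\varepsilon\cdot\mathbb P_\pi(\text{from }s_0\text{, the goal is reached before the first reset}).$$

*Moreover, $J^\star$ is the supremum of the right-hand side over history-dependent policies.*

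*Proof.* The states reachable from $s_0$ communicate, and all others are transient. Let $V^\pi$ be the unnormalized value under $P'$ with discount $1-1/T$. Its Bellman equation reads $V^\pi+V^\pi(s_0)/T=r^\pi+P^\pi V^\pi$. Thus $J^\pi=V^\pi(s_0)/T$, which is the stated formula.

Likewise, the optimal discounted value $V^\star\in[0,H]^S$ solves (1) with $J^\star=V^\star(s_0)/T$. Resets make the Bellman operator a span contraction, so $h^\star-V^\star$ is constant. ∎

## B Analysis of the lower bound (Theorem 1)

We may assume that $Z$ is a power of two. Asymptotic notation refers to $Z\to\infty$ with $\eta$ fixed. We say that an event holds *overwhelmingly* if it fails with probability $e^{-\Omega(Z)}$, which survives a union bound over polynomially many events.

Set

$$\phi=Z^{-\eta/4},\qquad c=\lceil104/\eta\rceil,\qquad I=cR+1,\qquad k=Z^3,\qquad t_0=2\log_2Z,$$

$$\nu=Z^{-25},\qquad\Lambda=Z^{26},\qquad\kappa=Z^{400c},\qquad q=\kappa^2,\qquad L=q^8,\qquad d=\kappa L,\qquad W=L^4,$$

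$$T=H/(10\varepsilon),\qquad K=\lfloor T/(R\log^3Z)\rfloor.$$

Note that $\phi^c\le Z^{-26}$. We choose $C_\eta$ large enough that $K\ge W^2$.

### B.1 Construction of the hard instances

**Public layout.** The following objects are revealed to everyone. All random choices in them are independent and uniform.

- There are $W$ *main gates* and $W$ *auxiliary gates*, each with $L$ *slots*. We fix a set $\mathcal V$ of $W/Z^2$ main gates.

- There are $\kappa WL$ *keys*. Key $u$ carries a random string $(u(1),\dots,u(k))\in[q]^k$. Its *colors* are the pairs $(j,u(j))$.

- A *filter* of main gate $g$ is a tuple $e=(g,j,\sigma,t)$ with $j\in[k]$, $\sigma\in[q]$ and $t\in[t_0]$. The $t_0$ filters sharing $(g,j,\sigma)$ form a *series*. Filters receive distinct polynomials of degree below $10$ over the field of size $q^4$, and the *colors* of a filter are the points of its graph. Thus two filters share at most $9$ of their $q^4$ colors. Key colors and filter colors are regarded as different.

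- There are $W/\kappa$ *clusters*. Each pair $(e,i)$ with $i\in[k]$ is assigned a random cluster $h(e,i)$. Each triple $(h,o,a)$, consisting of a cluster, an *option* $o\in[d]$ and an index $a\in[4c]$, is assigned a random auxiliary gate.

- A *clause* is a triple $(e,i,o)$. It has $4c$ *members* $(e,i,o,a)$, each located at the gate assigned to $(h(e,i),o,a)$.

A *record* is a key together with any slot of any main gate, or a member together with any slot of its gate. It inherits the colors of its key or filter. Each slot has at most $W^2\le K$ records.

A *world* $\theta$ gives every record a level in $\{0,\dots,\Lambda\}$. A record is *lit* if its level is positive. Level $\ell$ has intensity

$$\lambda_\ell=\tfrac12(1+\nu)^{\ell-\Lambda},\qquad\text{so that }\lambda_\Lambda=\tfrac12\text{ and }\lambda_0\le2^{-Z}.$$

We write $\vee$ for the entrywise maximum of worlds.

**Dynamics.** A world and a goal main gate $g_0$ define the following MDP.

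1. At $s_0$, the controller chooses a gate in $\mathcal V$.
2. At a gate, it chooses a slot. In each step spent in the slot, a record of level $\ell$ *fires* with probability $\lambda_\ell/K$, and these events are disjoint. If no record fires, the state stays the same.
3. A firing record emits one of its colors uniformly at random, and the state becomes (gate, color). The controller either returns to the gate or *accepts*, moving to a state that remembers only the color.
4. After accepting a key color $(j,\sigma)$, it chooses any main gate $g$ and enters the filter $(g,j,\sigma,1)$.
5. In a filter $e$, it waits until a *trial* begins, which has probability $1/K$ per step. In a trial, a uniform $i\in[k]$ sends it to cluster $h(e,i)$. It chooses an option $o$. A uniform $a\in[4c]$ then sends it to the gate of the member $(e,i,o,a)$, which we call *selected*.
6. After accepting a filter color, it chooses any filter with that color and *completes* it. This means entering the next filter of the series, or moving to the filter's main gate if there is no next one.

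We make $g_0$ absorbing, and add rewards and resets as in Lemma 1. Each choice is implemented by a binary tree of depth $O(\log Z)$, so $A=2$.

There are $2WL$ slots, $WL$ cluster-option pairs, and at most $2WL$ gate-color pairs. The choices in rules 4 and 6 number $o(WL)$ in total. After padding with unreachable states, we may take $S=16WL$.

**Chains.** An *item* is a key or a clause. A key's *home* is a slot of a main gate. A clause has $4c$ homes, one slot in the gate of each member. *Planting* an item gives level $\Lambda$ to its records at its homes.

A *random chain* starts at a uniform main gate $g_0$. For $l=1,\dots,I$, its $l$-th *phase* is generated as follows.

- Draw a uniform key $u_l$ with a uniform home $s_l$. The record $(u_l,s_l)$ is *link* $l$, and $g_l$ is the gate containing $s_l$.
- For each $j\in[k]$, $t\in[t_0]$ and $i\in[k]$, take the filter $e=(g_{l-1},j,u_l(j),t)$. Draw a clause $(e,i,o)$ with a uniform option and uniform homes.

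A chain has at most $Z^8$ items. We order its clauses phase by phase. Its *prefix of type* $(x,y)$ is the world that plants its first $x$ links and its first $y$ clauses. There are at most $Z^9$ types.

**Hidden data.** A *legal pattern* for a key is any level. A legal pattern for a clause is a vector of $4c$ levels of which at most $2c$ are positive. We draw three independent objects.

- The *background*. Every item receives independent uniform homes. Independently, it is *blank* with probability $1-\nu$, and otherwise receives a uniform legal pattern on those homes. All other levels are zero.
- The *decoys*. For each type, we take the prefixes of that type of $\nu W$ independent random chains.
- The *true chain*. This is one more random chain, and its starting gate is the goal.

Let $\theta_0$ be the maximum of the background and all decoys. Let $\theta_l$ be $\theta_0$ with the first $l$ phases of the true chain planted. Let $\theta_l^-$ be defined in the same way, but without planting link $l$.

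**Regularity of the layout.** The following properties hold overwhelmingly.

- (L1) For each $(j,\sigma,t,i)$, every cluster equals $h((g,j,\sigma,t),i)$ for at most $2\kappa$ gates $g$.
- (L2) For each $a$, every auxiliary gate is assigned to at most $2L$ triples $(h,o,a)$.
- (L3) For every set of at most $\phi W$ auxiliary gates, at most a $2\nu$ fraction of the pairs $(h,o)$ have more than $c$ of their gates in the set.

The first two are Chernoff bounds. For (L3), each pair is exceptional independently with probability at most $2^{4c}\phi^c\le\nu$. Hoeffding's inequality and a union bound give failure probability at most $2^We^{-2\nu^2WL}$.

Under (L1), the cluster-option pair of any given clause of a random chain takes each value with probability at most $2/(WL)$. With (L2), it follows that

$$\text{each home in a random chain equals any given slot with probability at most }4/(WL). \tag{4}$$

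### B.2 Reaching the goal

**Lemma 2.** *Except with probability $O(Z^{-3})$ over the layout and hidden data, both statements below hold.*

1. *In $\theta_I$, some policy reaches $g_0$ from $g_I$ before a reset with probability $1-o(1)$.*
2. *In $\theta_I$ and in $\theta_{I-1}$, from any main gate outside $\{g_0,\dots,g_I\}$, every policy reaches $g_0$ before a reset with probability $o(1)$.*

**Step 1: following the chain.** At $g_l$, keep choosing slot $s_l$ until a color $(j,u_l(j))$ appears. Accept it and enter the series $(g_{l-1},j,u_l(j))$. In each trial, choose the planted option and then the home of the selected member. Wait for a color of the current filter and complete that filter.

Each wait takes $O(K\log Z)$ steps in expectation. The total expected time is $O(It_0K\log Z)=o(T)$, which proves the first statement.

**Step 2: typical instances.** Call the filters of $g_0,\dots,g_I$ *active*, and likewise the gates of their members. There are at most $qZ^5$ active filters, with at most $q^3L$ members. Except with probability $O(Z^{-3})$:

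- (P1) The true keys are blank, and no decoy chain uses a key or a main gate of the true chain.
- (P2) In each slot of a main gate off the true chain, at most $Z$ pairs (lit key, position) give a color of a true key.
- (P3) Each auxiliary slot has at most $q^2$ lit records.
- (P4) The members of active filters lie at distinct gates. For each inactive filter $e$, at most $Z$ indices $i$ give a cluster $h(e,i)$ that is assigned an active gate.

Property (P1) is a union bound, as there are at most $Z^9\nu W$ decoys.

For (P2), each main slot has at most $\kappa$ lit keys, overwhelmingly. The strings of the keys are independent of which records are lit. Given the true keys' strings, the count in (P2) is a sum of independent indicators with mean at most $\kappa kI/q=o(1)$. It is therefore overwhelmingly at most $Z$.

For (P3), properties (L1) and (L2) bound the number of members at a gate by $8cL\cdot2\kappa\cdot k^2qt_0\le\kappa qZ^7L$. Overwhelmingly, each slot is then the background home of at most $2\kappa qZ^7$ members. By (4), overwhelmingly at most $Z$ chains have a home in the slot, and each contributes at most $4cZ^8$ records. The total is below $q^2$.

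For (P4), a birthday bound shows that the clusters of active filters are distinct, as are the gates assigned to these clusters, except with probability $O(1/L)$. The expected fraction of all clusters that are assigned an active gate is at most

$$q^2\kappa/W+4cd\cdot q^3L/W\le1/L.$$

By Markov's inequality this fraction is at most $1/(10k)$, except with probability $10k/L$. The clusters of inactive filters are independent of these choices, so a binomial tail bound gives (P4).

**Step 3: excluding shortcuts.** Fix a policy and run it until the first reset. The expected number of steps is $T$, and the expected number of trials is at most $T/K\le Z^{1+o(1)}$. Hence each of the following events has probability $o(1)$.

- (a) A record of level zero fires. This has probability at most $W^22^{-Z}/K$ per step.
- (b) A lit record in a main gate off the chain emits a color of a true key. By (P2), this has probability at most $Z^{-2}/K$ per step.
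- (c) A lit record of one filter emits a color of a different, active filter. By (P3), this has probability at most $q^2\cdot9qZ^5/(q^4K)$ per step.
- (d) A trial of an inactive filter draws a cluster that is assigned an active gate. By (P4), this has probability at most $Z^{-2}$ per trial.
- (e) Some $t_0$ consecutive trials, all of active filters with no planted clause, each select a member that has a lit record. Legal patterns light at most half of a clause, so this has probability at most $2^{-t_0}=Z^{-2}$ per starting trial.

Suppose that none of these events occurs, and consider a completion of an active filter $e$. By (a) and (c), the accepted color came from a lit record of $e$. The current gate is therefore active. By (d), the most recent trial was of an active filter. By the distinctness in (P4), it was a trial of $e$, and it selected the member that owns this lit record.

Now suppose that the walk starts off the chain and reaches a chain gate $g$ for the first time. It has just completed the last filter of some series $(g,j,\sigma)$. A filter other than the first in its series can be entered only by completing its predecessor. The preceding paragraph thus gives $t_0$ consecutive trials of this series that all selected members with lit records.

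By (e) and (P1), the series was planted by the true chain, so $(j,\sigma)$ is a color of a true key. To enter the series, the walk accepted this color from a main gate off the chain. This contradicts (a) or (b), and the second statement follows. ∎

### B.3 Hiding the end of the chain

Suppose, for contradiction, that $N<SAH/(R\varepsilon Z^\eta)$. For large $Z$ this implies

$$N\le\phi^3KWL. \tag{5}$$

We show that the protocol then behaves almost identically in $\theta_I$ and $\theta_{I-1}$.

**Step 1: what a transcript depends on.** Realize each call to a slot by drawing a *candidate* uniformly from $[K]$. If the candidate is the index of a record of the slot, a coin with bias $\lambda_\ell$ decides whether that record fires, where $\ell$ is its level.

Only these coins have a law that depends on the world. We fix all other sampling and protocol randomness, including every agent's candidate sequences. We also fix a layout satisfying (L1)–(L3). By Chernoff bounds, we may assume the following for every agent, at an overwhelmingly small cost in probability.

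- (L4) For each gate, each key or member appears among the first $\phi K$ candidates in at most $2\phi L$ of its slots.
- (L5) No record appears more than $1/\nu$ times among the first $K/(2\nu)$ candidates of its slot.

A slot is *deep* for an agent once the agent has called it more than $\phi K$ times, and *saturated* after more than $K/(2\nu)$ calls. We let each agent append the status of every slot to each message. The resulting transcript has at most $\Gamma=36Z^3WL$ bits. By (5), an agent has at most $\phi^2WL$ deep slots and at most $\nu WL$ saturated slots.

A record is *exposed* to an agent if its slot is deep, or if it is among the first $\phi K$ candidates of its slot. The transcript determines which records are exposed.

Given a transcript of the first $r$ rounds, let $b_m(\theta)$ be the probability that agent $m$, sampling in world $\theta$ and given the other agents' messages, sends its own part of the transcript. We write $b_m^r$ when $r$ matters. Two facts are used throughout.

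- If each agent $m$ samples in its own world $\theta^m$, the transcript has probability $\prod_mb_m(\theta^m)$.
- $b_m(\theta)$ depends only on the levels of records exposed to $m$, because an execution consistent with the transcript reads no other coins.

**Step 2: few records are sensitive.** Let $\alpha=Z^{-50}$. Given worlds $(\theta^m)$ and a transcript, call a record of level below $\Lambda$ *sensitive for* $m$ if its slot is not saturated for $m$ and raising its level by one multiplies $b_m(\theta^m)$ by less than $1-\alpha$. Call it *sensitive* if this holds for some $m$.

**Lemma 3.** *For any worlds $(\theta^m)$, the expected number of sensitive records under the corresponding transcript law is at most $4\Gamma/\alpha^2$.*

*Proof.* Fix $m$ and a transcript of positive probability. Let $E$ be the event that the coins of agent $m$ are consistent with it, so that $\mathbb P(E)=b_m(\theta^m)$.

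For a record $p$, let $\varrho_p$ be the likelihood ratio of its first $1/\nu$ coins when its level is raised by one. These ratios are independent, have mean one, and lie in $[0,\mathrm e]$. If the slot of $p$ is not saturated, (L5) shows that raising $p$ multiplies $b_m$ by $\mathbb E[\varrho_p\mid E]$.

Suppose that $s$ records are sensitive for $m$, and let $Y=\sum_p(1-\varrho_p)$ over these records. Then $\mathbb E[Y\mid E]\ge\alpha s$. Jensen's inequality and Hoeffding's lemma give, for all $x>0$,

$$b_m\exp(x\alpha s)\le\mathbb E\exp(xY)\le\exp(x^2\mathrm e^2s/8).$$

Optimizing over $x$ yields $s\le4\alpha^{-2}\log(1/b_m)$. Finally, $\mathbb E\sum_m\log(1/b_m)$ is the entropy of the transcript, which is at most $\Gamma$. ∎

**Step 3: an unattached chain is invisible.**

**Lemma 4.** *Fix the goal and any worlds $\zeta^1,\dots,\zeta^M$, and let agent $m$ sample in $\vartheta^m=\theta_0\vee\zeta^m$. Let $\chi$ be a prefix, of any fixed type, of an independent random chain. With probability at least $1-Z^{-13}$,*

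$$b_m(\vartheta^m\vee\chi)\ge(1-Z^{-13})\,b_m(\vartheta^m)\quad\text{for all }m.$$

*By (3), adding $\chi$ to one agent's world therefore changes the joint law of the hidden data, $\chi$ and the transcript by at most $2Z^{-13}$ in total variation.*

*Proof.* Let $\mathbb P_0$ be the law in which the agents sample in the worlds $\vartheta^m$. Under $\mathbb P_0$, the chain $\chi$ is independent of the background, the decoys and the transcript.

*Exceptional events.* We first discard four events.

- Some item of $\chi$ is not blank. This has probability at most $Z^8\nu$.
- Some main gate of $\chi$ lies on a decoy chain. This has probability at most $(I+1)^2Z^9\nu$.
- Some home of $\chi$ is saturated for some agent. By (4), this has probability $O(Z^9\nu)$.
- Some clause of $\chi$ has more than $2c$ of its planted records exposed to one agent.

To bound the last event, fix an agent and a clause of $\chi$. Call a gate *heavy* if more than $\phi L$ of its slots are deep. There are at most $\phi W$ heavy gates. By (L1) and (L3), the clause has more than $c$ members at heavy gates with probability at most $4\nu$. Each remaining member has an independent uniform home, and by (L4) its record is exposed with probability at most $3\phi$. So more than $c$ of them are exposed with probability at most $2^{4c}(3\phi)^c\le\nu$.

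Altogether, the four events have probability $O(Z^{-14})$.

*Intermediate worlds.* List the items of $\chi$ as $y_1,y_2,\dots$, with all links before all clauses. For a legal pattern $\omega$ of $y_j$, let $\vartheta^m_{j,\omega}$ be the maximum of $\vartheta^m$, the plantings of $y_1,\dots,y_{j-1}$, and the pattern $\omega$ placed on the homes that $\chi$ gives to $y_j$. Let $\mathbb P_{j,\omega}$ be the law when the agents sample in these worlds.

Say that $(j,\omega)$ *fails* if some record of $y_j$ is sensitive in these worlds. Order the pairs by $j$, and then by the sum of the levels in $\omega$.

Suppose that no exceptional event occurs and that no pair before $(j,\omega)$ fails. We claim that

$$b_m(\vartheta^m_{j,\omega})\ge(1-\alpha)^{Z^{35}}b_m(\vartheta^m)\ge(1-Z^{-15})\,b_m(\vartheta^m). \tag{6}$$

Indeed, any legal pattern is reached from zero through legal patterns by at most $2c\Lambda$ unit increases. Each increase multiplies $b_m$ by at least $1-\alpha$. A fully planted clause is not a legal pattern. However, it gives the same value of $b_m$ as the pattern that has level $\Lambda$ on the records exposed to $m$ and zero elsewhere, and that pattern is legal. In total there are at most $Z^8\cdot2c\Lambda\le Z^{35}$ increases, which proves (6).

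If no pair fails, the same argument gives the conclusion of the lemma. It remains to bound the probability of a first failure.

Let $F_j$ be the event that some record of $y_j$ is sensitive in the worlds in which the agents sample. If $y_j$ is a clause, we also require in $F_j$ that its main gate differ from the main gate of the next unplanted clause of every decoy with the same type as $\{y_1,\dots,y_{j-1}\}$. Multiplying (6) over the agents gives

$$\mathbb P_0\big(\text{no exception, first failure at }(j,\omega)\big)\le2\,\mathbb P_{j,\omega}(F_j\mid y_j\text{ is blank}). \tag{7}$$

*Absorbing the pattern into the background.* An item has at most $Z^{105c}$ legal patterns. The background thus gives $y_j$ the pattern $\omega$ with probability at least $\nu Z^{-105c}$. It does so on uniform homes, independently of everything else.

Condition $\mathbb P_{j,0}$ on this event. The worlds, the transcript, $y_j$ and the gate requirement then have the same joint law as under $\mathbb P_{j,\omega}$ given that $y_j$ is blank. Therefore

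$$\mathbb P_{j,\omega}(F_j\mid y_j\text{ is blank})\le\nu^{-1}Z^{105c}\,\mathbb P_{j,0}(F_j). \tag{8}$$

*The next item is unpredictable.* If $y_j$ is a key, it is uniform and independent of the worlds and the transcript under $\mathbb P_{j,0}$. Lemma 3 then gives $\mathbb P_{j,0}(F_j)\le4\Gamma/(\alpha^2\kappa WL)$.

If $y_j$ is a clause, consider the chain of $\chi$ together with the $\nu W$ decoys of the current type. These chains are independent and identically distributed, and the worlds are symmetric functions of them. So $F_j$ has the same probability as the corresponding event for any one of them.

Each of these chains picks its next clause among $d$ options, independently of the worlds and the transcript. Chains that satisfy the gate requirement pick from disjoint sets of clauses. The expected number of chains for which the event occurs is therefore at most $1/d$ times the expected number of sensitive records.

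In both cases,

$$\mathbb P_{j,0}(F_j)\le\frac{4\Gamma}{\alpha^2\nu\kappa WL}=O(Z^{128}/\kappa). \tag{9}$$

There are at most $Z^{8+105c}$ pairs $(j,\omega)$. Summing (7)–(9) over them gives $O(Z^{161+210c}/\kappa)=O(Z^{-29})$, which completes the proof. ∎

**Step 4: one agent passes few links.** Fix an agent $m$ and an index $i\le I-c$. Let $\mathbb Q_\theta$ be the joint law of the hidden data and the transcript when agent $m$ samples in $\theta$ and every other agent samples in $\theta_i$.

**Lemma 5.** $\mathsf{TV}(\mathbb Q_{\theta_I},\mathbb Q_{\theta_{i+c}})=O(Z^{-13})$.

*Proof.* For $i<l\le i+c$, let $E_l$ be the event that link $l$ is the first link after $i$ that is not exposed to $m$.

Let $\theta$ be one of the worlds $\theta_{l'}$ with $l'\ge l$, or $\theta_{l'}^-$ with $l'>l$. On $E_l$, omitting the planting of link $l$ from $\theta$ leaves $b_m$ unchanged. What remains is $\theta_l^-\vee\chi$, where $\chi$ is the part of the chain that starts at $g_l$. Since $s_l$ is uniform and independent of $\theta_l^-$, this $\chi$ is a prefix of an independent random chain. Conditioning on the earlier part of the true chain and applying Lemma 4 gives

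$$\big|\mathbb Q_\theta(F\cap E_l)-\mathbb Q_{\theta_l^-}(F\cap E_l)\big|\le2Z^{-13}\quad\text{for every event }F. \tag{10}$$

Put $\mu_l=\mathbb Q_{\theta_l^-}(E_l)$ and $x_l=1-\mu_{i+1}-\dots-\mu_l$, with $x_i=1$. By (10), under $\mathbb Q_{\theta_l^-}$ the links $i+1,\dots,l-1$ are all exposed with probability at least $x_{l-1}-2cZ^{-13}$.

Under the same law, $s_l$ is independent of $u_l$, the earlier links and the transcript. By (L4), link $l$ is exposed with conditional probability at most $\phi^2+2\phi\le3\phi$. Hence

$$\mu_l\ge(1-3\phi)(x_{l-1}-2cZ^{-13}),\qquad\text{and so}\qquad x_l\le3\phi\,x_{l-1}+2cZ^{-13}.$$

It follows that $x_{i+c}\le(3\phi)^c+O(Z^{-13})=O(Z^{-13})$. By (10), both $\mathbb Q_{\theta_I}$ and $\mathbb Q_{\theta_{i+c}}$ are then within $O(Z^{-13})$ of the measure $\sum_l\mathbb Q_{\theta_l^-}(\,\cdot\cap E_l)$. ∎

**Step 5: from one agent to all agents.** Let $\mathbb P_\theta$ be the joint law when every agent samples in $\theta$. Define

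$$G_r=\big\{b_m^r(\theta_{cr})\ge(1-Z^{-6})\,b_m^r(\theta_I)\text{ for all }m\big\}.$$

The event $G_0$ always holds.

Because the messages in a round are simultaneous, $b_m^r$ depends only on the first $r-1$ rounds and on agent $m$'s message in round $r$. In $\theta_I$, this partial transcript has probability

$$b_m^r(\theta_I)\prod_{m'\ne m}b_{m'}^{r-1}(\theta_I).$$

On $G_{r-1}$, this is at most twice its probability when the other agents sample in $\theta_{c(r-1)}$. Apply Lemma 5 with $i=c(r-1)$, followed by the first inequality of (3). The $\mathbb P_{\theta_I}$-probability that $G_{r-1}$ holds and agent $m$ violates $G_r$ is then $O(Z^{-7})$.

Summing over agents and rounds shows that $G_R$ fails with probability $O(Z^{-5})$. On $G_R$, the likelihood of the transcript in $\theta_{cR}=\theta_{I-1}$ is at least $1-Z^{-5}$ times its likelihood in $\theta_I$. By (3),

$$\mathsf{TV}(\mathbb P_{\theta_I},\mathbb P_{\theta_{I-1}})=O(Z^{-5}). \tag{11}$$

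The bound persists after averaging over the layout and the randomness fixed in Step 1.

### B.4 Putting the pieces together

Condition on $g_I\in\mathcal V$, an event of probability $Z^{-2}$. The distance in (11) becomes $O(Z^{-3})$. With conditional probability $1-o(1)$, Lemma 2 applies and none of $g_0,\dots,g_{I-1}$ lies in $\mathcal V$.

In $\theta_I$, Lemmas 1 and 2 give $J^\star\ge(10-o(1))\varepsilon$.

In $\theta_{I-1}$, the last link is absent. The argument for the second statement of Lemma 2 applies verbatim to the shorter chain $g_0,\dots,g_{I-1}$. Every gate of $\mathcal V$ is off this chain, so $J^\star=o(\varepsilon)$.

**Value estimation.** An $\varepsilon$-accurate estimate distinguishes the two cases. Success with probability $2/3$ in both would force total variation at least $1/3-o(1)$, a contradiction.

**Policy learning.** In $\theta_I$, every gate of $\mathcal V$ other than $g_I$ leads to the goal with probability $o(1)$. An $\varepsilon$-optimal policy must therefore choose $g_I$ at the start with probability above $1/2$. A policy can favor at most one gate in this way.

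In $\theta_{I-1}$, the output is independent of $g_I$, which is uniform on $\mathcal V$. It thus favors $g_I$ with probability at most $1/|\mathcal V|$. By (11), the protocol succeeds in $\theta_I$ with probability $o(1)$, again a contradiction. This proves Theorem 1. ∎

## C Analysis of the protocol (Theorem 2)

We return to the notation of Section 4. Fix $T$, and let $\bar V=\max_a(r+\gamma\bar P\bar V)$ be the optimal discounted value of the pooled model. For $V\in[0,T]^S$, let $\Phi(V)$ be the solution $X$ of

$$X=\max_a\,[\,r+(\gamma-\beta)\bar PV+\beta\bar PX\,].$$

The map $\Phi$ preserves $[0,T]^S$ and fixes $\bar V$. It contracts the maximum norm by the factor $(\gamma-\beta)\tau=1-\tau/T$.

**Step 1: the inner loop approximates $\Phi(V)$.** Write $U=X-\Phi(V)$, so that $U=\min_a(\rho+\beta\bar PU)$. We prove by induction that $\rho\ge0$ and $0\le U\le D$. This holds for $X=T\mathbf 1$.

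Let $\varphi(u)=u^2/(2D)$, which is increasing and $1$-Lipschitz on $[0,D]$. Assume for now that

$$\varphi(\beta\hat P\hat U)\le\beta\bar P\varphi(\hat U)+\frac D{128\tau},\qquad\varphi(\beta\bar PU)\le\beta\hat P\varphi(U)+\frac D{128\tau}. \tag{12}$$

The first inequality and the feasibility of $\hat U$ give $\varphi(\hat U)\le\rho+\beta\bar P\varphi(\hat U)+D/(128\tau)$. Since $\xi\le D/(64\tau)$, the residual after the update is at least

$$-\frac D{128\tau}+\frac D{32\tau}-\xi\ \ge\ 0.$$

In particular, the new $U$ is nonnegative.

The second inequality gives $\varphi(U)\le\rho+\beta\hat P\varphi(U)+D/(128\tau)$. By the same calculation, the positive part of $\varphi(U)-D/32$, rounded down to $\xi\mathbb Z$, is feasible for agent 1. Thus $\hat U\ge\varphi(U)-3D/64$.

Since $\varphi$ is $\frac12$-Lipschitz on $[0,D/2]$, the new error is at most

$$U-\frac{U^4}{8D^3}+\frac{3D}{128}+\frac D{32}+\frac D{64}\ \le\ \frac{121}{128}D\ \le\ 0.95D.$$

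This completes the induction.

**Step 2: concentration.** If $\tau=1$, then $\beta=0$ and (12) is trivial. Otherwise $n\ge\tau\iota^2/c_1$.

Condition on $\bar P$. For each pair independently, agent 1's samples are drawn without replacement from the pooled samples. The usual Bernstein and Chernoff bounds still apply (Hoeffding, 1963, Theorem 4).

Fix a pair and a vector $f\in[0,1]^S$, with mean $\mu$ and variance $\sigma^2$ under $\bar P_{sa}$. With probability at least $1-3e^{-\ell}$,

$$2|\hat P_{sa}f-\mu|\le\frac{\sigma^2}2+\frac{6\ell}n,\qquad\hat P_{sa}(f-\mu)^2\ge\frac{\sigma^2}2-\frac\ell n.$$

These imply

$$(\hat P_{sa}f)^2\le\bar P_{sa}(f^2)+\frac{7\ell}n,\qquad(\bar P_{sa}f)^2\le\hat P_{sa}(f^2)+\frac{7\ell}n.$$

With $\ell=n/(448\tau)$, this gives (12) for fixed vectors.

To handle the actual iterates, suppose that $V$ depends only on $\bar P$ and the rounding shifts. Fix a state $s$ and grid values $z_0,\dots,z_{i_0-1}$. Modify the inner loop so that step $i$ prescribes $\hat U(s)=z_i$ and drops the constraints at $s$.

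Given $\bar P$, the modified loop is independent of agent 1's samples at $s$. When the $z_i$ are the true values, it coincides with the true loop, because the maximum of the two solutions is feasible for both problems.

There are only $e^{O(\iota^2)}$ sequences $(z_i)$. Apply the preceding bound to the modified vectors $\hat U/D$ and $U/D$, clipped to $[0,1]$, and take a union bound. For small enough $c_1$, inequality (12) holds throughout the inner loop, except with probability $e^{-C'\iota^2}$ for any desired constant $C'$.

**Step 3: reusing the samples.** Consider the ideal sequence that applies $\Phi$ exactly and then rounds with the algorithm's shifts. It depends only on $\bar P$ and those shifts, so Step 2 applies to each of its terms.

Started from such a term, the inner loop ends within $0.95^{i_0}T$ of the exact value. The two vectors round differently with probability at most $S\cdot0.95^{i_0}T/\Delta$. There are $e^{O(\iota)}$ outer steps in all. For large $C_1$, the algorithm therefore follows the ideal sequence for every $T$, with probability at least $1-\delta/2$.

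On this event, the final $V$ for each $T$ satisfies

$$\|V-\bar V\|_\infty\le\varepsilon_0/2+\Delta T/\tau\le\varepsilon_0. \tag{13}$$

**Step 4: stopping and value estimation.** Let $\varkappa=\varepsilon_0/(54H)$ and $\psi_\pm(u)=u\pm\varkappa u^2$. On $[0,54H]$ we have $|\psi_\pm'-1|\le2\varepsilon_0$.

Fix $f\in[0,54H]^S$ and a $2$-Lipschitz function $\psi$. Bernstein's inequality and the assumption on $Mn$ give

$$|(\bar P-P)\psi(f)|\le\tfrac\varkappa2\mathrm{Var}_P(f)+\varepsilon_0,$$

except with probability $e^{-C'\iota}$. Since $P\psi_\pm(f)=\psi_\pm(Pf)\pm\varkappa\mathrm{Var}_P(f)$, we obtain

$$\bar P\psi_-(f)\le\psi_-(Pf)+\varepsilon_0,\qquad\bar P\psi_+(f)\ge\psi_+(Pf)-\varepsilon_0,\qquad P\psi_+(f)\ge\psi_+(\bar Pf)-2\varepsilon_0. \tag{14}$$

Apply the first two inequalities to $h=h^\star-\min h^\star$. Combining them with (1) and the tangent lines of $\psi_\pm$ at $h(s)$ gives

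$$\max_a\,[r+\bar P\psi_-(h)]\le\psi_-(h)+J^\star+3\varepsilon_0,\qquad\max_a\,[r+\bar P\psi_+(h)]\ge\psi_+(h)+J^\star-3\varepsilon_0.$$

By monotonicity of the discounted Bellman operator,

$$\psi_+(h)-\max\psi_+(h)+T(J^\star-3\varepsilon_0)\ \le\ \bar V\ \le\ \psi_-(h)+T(J^\star+3\varepsilon_0). \tag{15}$$

Hence $\|\bar V\|_{\mathsf{sp}}\le6\varepsilon_0T+3H$. By (13), the stopping test succeeds once $T\ge3H/\varepsilon_0$, so the algorithm stops at some $T\le6H/\varepsilon_0$. At that point, $\|\bar V\|_{\mathsf{sp}}\le9\varepsilon_0T\le54H$.

Inequality (15) also gives $\min\bar V\le T(J^\star+3\varepsilon_0)$ and $\max\bar V\ge T(J^\star-3\varepsilon_0)$. Therefore $\|\bar V/T-J^\star\|_\infty\le12\varepsilon_0$, and $|\hat J-J^\star|\le13\varepsilon_0\le\varepsilon$.

**Step 5: policy learning.** Let $f=\bar V-\min\bar V$. By (13) and Step 4, the actions of $\hat\pi$ satisfy

$$r+\bar Pf\ge f+J^\star-14\varepsilon_0. \tag{16}$$

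We need the last inequality of (14) for this data-dependent $f$. For a state $s$ and $z\in\varepsilon_0\mathbb Z\cap[0,T]$, solve the pooled Bellman equation at the other states, with the value at $s$ fixed to $z$. The solution is independent of the samples at $s$, and for some $z$ it is within $\varepsilon_0$ of $\bar V$.

Subtract the minimum from each such solution, clip it to $[0,54H]$, and apply (14). There are $e^{O(\iota)}$ of these vectors, so all our uses of (14) hold with probability at least $1-\delta/2$. For each $s$, one of the vectors is within $2\varepsilon_0$ of $f$. It follows that

$$P\psi_+(f)\ge\psi_+(\bar Pf)-10\varepsilon_0.$$

Combining this with (16) and the convexity of $\psi_+$ gives, along $\hat\pi$,

$$r+P\psi_+(f)\ge\psi_+(f)+J^\star-28\varepsilon_0.$$

Averaging along a trajectory yields $J^{\hat\pi}\ge J^\star-\varepsilon$.

**Step 6: communication.** Each inner step takes $O(1)$ rounds, so horizon $T$ costs $O(\iota^2T/\tau)=O(\iota^2+\iota^4T/n)$ rounds. Summing over the dyadic values $T\le6H/\varepsilon_0$ gives the stated bound.

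All iterates are integer multiples of $\xi$ with magnitude $O(T)$. The iterates and their sample sums can therefore be sent exactly with $O(\iota)$ bits per entry. Agent 1 computes $\rho$ from these sums and the known rewards. ∎
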